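\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{{\bf X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Iterated random autoencoders:\\ the basin of attraction up to the edge-of-chaos}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the iterates of an autoencoder of fixed depth and large width $N$ with Gaussian weights and biases. Mean-field theory follows one input at a time and predicts a transition from convergence to chaos, the edge-of-chaos (EoC).

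We prove that the same threshold governs exponentially large families of inputs. For a class of smooth bounded activations that includes $\tanh$, below the EoC there is an exponentially stable fixed point whose basin contains any prescribed set of $e^{KN}$ inputs of norm $O(\sqrt N)$, for arbitrary $K$. In particular, it contains every image with a given number of bits per pixel. Above the EoC none of these inputs settles in bounded time. No noise is added, and the autoencoder need not be a contraction.

The proof extends the dynamics to the weak limit points of an orbit. It finds a recurrent non-expanding point among them, and shows by a first moment estimate that every such point obeys mean-field theory.
\end{abstract}

\section{Introduction}

\subsection{Basins of attraction: what is known and what is missing?}

An autoencoder with $L$ layers is a map
\begin{equation}
\X=\Phi^{(L)}\circ\dots\circ\Phi^{(1)},\qquad
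\Phi^{(k)}:\R^{n_k}\to\R^{n_{k+1}},\quad
\Phi^{(k)}(x)=\phi(W^{(k)}x+b^{(k)}),
\end{equation}
where $n_1=n_{L+1}=N$ and $\phi$ acts on each coordinate. Its iterates $s_m=\X^m(s)$ sort the inputs $s$ into basins of attraction. Trained autoencoders have many attractors and use them as memories \cite{RBU}. At Gaussian initialization, simulations with a small weight variance show a single attractor \cite{BKS}.

Berlyand, Sarapin, Shmalo, Slavin and Sodin \cite{BSSSS} ask how the weight variance $\sigma^2$ determines the fixed points and their basins. They distinguish a \emph{local} EoC, which concerns one input, from a \emph{global} EoC, which concerns all inputs together. For deep ReLU autoencoders they locate the local EoC at $\sigma^2=2$. Without biases, they prove global attraction for $\sigma^2<1$. This leaves a basic question: \emph{does a single fixed point dominate the input space all the way up to the local EoC, or do other basins appear earlier?}

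The available methods are of three kinds. Norm estimates, such as those of \cite{BSSSS,DFGSV}, are uniform in the input. They give attraction when one pass through the network contracts, and this is a much stronger requirement than being below the EoC. Mean-field theory \cite{SCS,Ces,Poole} finds the EoC, and it is rigorous over bounded times for an input independent of the weights \cite{MS,Yang}. Combined with concentration, it leaves out a fraction $e^{-cN}$ of the inputs, with a small $c$. Such a set can contain balls of radius proportional to $\sqrt N$, and exponentially many images. Finally, random matrix theory describes the Jacobian at a fixed point \cite{AS} and the mean number of fixed points \cite{WT,Eq}. It does not detect cycles or aperiodic attractors.

We answer the question for smooth activations, at every fixed depth. Throughout the ordered phase, all other basins together have superexponentially small volume.

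\subsection{Notation and main results}

Fix $L\ge1$, $c_0\in(0,1)$ and $\sigma,\tilde\sigma>0$. The widths satisfy $c_0N\le n_k\le N/c_0$, so bottlenecks are allowed. The entries of $W^{(k)}$ are $N(0,\sigma^2/n_k)$, those of $b^{(k)}$ are $N(0,\tilde\sigma^2)$, and all are independent. For $y,y'\in\R^d$ we use the \emph{normalized} notation
\[
\av{y}=\frac1d\sum_{i=1}^d y(i),\qquad \av{y,y'}=\av{yy'},\qquad |y|^2=\av{y,y},
\]
and we put $B_R=\{s\in\R^N:|s|\le R\}$. With $Z\sim N(0,1)$, the length map of \cite{Poole} is
\[
V(q)=\tilde\sigma^2+\sigma^2\,\E\,\phi(\sqrt q Z)^2 .
\]
Throughout the paper we assume:
\begin{itemize}
\item[(A1)] $\phi'$ is positive, bounded and Lipschitz;
\item[(A2)] all orbits of $V$ converge to one point $q_*$, and $|V'(q_*)|<1$.
\end{itemize}
The mean-field EoC is the curve $\chi_*=1$, where
\begin{equation}
\chi_*=\sigma^2\,\E\,\phi'(\sqrt{q_*}Z)^2 .
\end{equation}

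Condition (A2) holds for all $\sigma,\tilde\sigma$ if $\phi$ is bounded and
\begin{equation}\label{star}
0\le y\phi(y)\phi'(y)\le\phi(y)^2 .
\end{equation}
Indeed, then $0\le qV'(q)\le V(q)-\tilde\sigma^2$, so $V$ increases and $V(q)/q$ decreases strictly from $\infty$ to $0$. This covers $\tanh$, erf, $\arctan$ and softsign. It also covers the logistic function, whose constant part only adds a constant to $V$. For these activations the phase $\chi_*<1$ contains arbitrarily large $\sigma$, provided that $\tilde\sigma$ is large.

\begin{theorem}[Below the EoC]\label{thm:ord}
Let $\chi_*<1$. For all $K,R>0$ there are an integer $T$ and $c>0$ such that, for large $N$ and every non-random probability measure $\nu$ on $B_R$, the following holds with probability at least $1-e^{-cN}$.
\begin{enumerate}
\item[(i)] The limit $s^*=\lim_m\X^m(0)$ exists and is a fixed point. For all $s$ with $|s-s^*|\le1/T$,
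\[
|s_m-s^*|\le Te^{-m/T}|s-s^*|,\qquad m\ge0 .
\]
\item[(ii)] The neighborhood in (i) captures all but a fraction $e^{-KN}$ of the bounded orbits:
\[
\nu\bigl\{s:\ s_0,\dots,s_T\in B_R,\ \ |s_T-s^*|>1/T\bigr\}\le e^{-KN}.
\]
\end{enumerate}
\end{theorem}

The main point is that $K$ is arbitrary, while $T$ does not depend on $N$. If $\phi$ is bounded and $R\ge\sup|\phi|$, the condition $s_0,\dots,s_T\in B_R$ is automatic. Taking $\nu$ uniform on a finite set, or on the ball, gives the following statement.

\begin{corollary}\label{cor}
Let $\phi$ be bounded and $\chi_*<1$. Fix $K,R,\varepsilon>0$ and a non-random set $\Omega\subset B_R$ of at most $e^{KN}$ points. For large $N$, with probability at least $1-e^{-cN}$:
\begin{enumerate}
\item[(i)] the orbit of \emph{every} $s\in\Omega$ converges exponentially to $s^*$;
\item[(ii)] the part of $B_R$ outside the basin of $s^*$ has smaller volume than $B_\varepsilon$.
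\end{enumerate}
\end{corollary}

For example, $\Omega$ may consist of all points of $[0,1]^N$ with $64$ binary digits per coordinate. The next result shows that the threshold is sharp.

\begin{theorem}[Above the EoC]\label{thm:cha}
Let $\chi_*>1$. There is $d_*>0$ with the following property. For all $K,R,M$ there are $T$ and $c>0$ such that, for large $N$ and every non-random probability measure $\nu$ on $B_R$, with probability at least $1-e^{-cN}$,
\[
\nu\bigl\{s:\ s_0,\dots,s_T\in B_R,\ \text{and no $M$ of them are pairwise $d_*$-separated}\bigr\}\le e^{-KN}.
\]
\end{theorem}

Thus, for bounded $\phi$, every input in $\Omega$ converges when $\chi_*<1$. When $\chi_*>1$, none settles at a fixed point or a short cycle within a bounded number of passes. In this sense the global and the local EoC coincide at every depth.

\begin{remark}
Here is an example close to the setting of \cite{BSSSS}. Let $0\le\alpha<1$, and let $\psi(y)=y$ for $y\ge0$ and $\psi(y)=\alpha y+(1-\alpha)\varepsilon(e^{y/\varepsilon}-1)$ for $y<0$. Then $\phi=B\tanh(\psi/B)$ is a ReLU or LeakyReLU rounded at scale $\varepsilon$ and saturated at height $B$. It satisfies \eqref{star}, and $\chi_*\le\sigma^2(\frac{1+\alpha^2}2+\varepsilon/\tilde\sigma)$. So Corollary~\ref{cor} applies for every $\sigma^2<2/(1+\alpha^2)$, every $B$ and all small $\varepsilon$.
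\end{remark}

\begin{remark}
We do not treat activations with an exact corner, or the case $\chi_*=1$. For unbounded $\phi$ we do not exclude escape to infinity. We also do not claim that the basin contains every real vector. The constant $T$ comes from a compactness argument and is not explicit.
\end{remark}

Several ingredients have earlier sources. Gaussian conditioning is used as in Bolthausen \cite{Bol}. The map \eqref{tap} is the analogue of the equations of M\'ezard and Sakellariou \cite{MeS} for the kinetic Ising model. Lemma~\ref{lem:first} is a smoothed form of the Kac--Rice count used in \cite{WT}. Lemma~\ref{lem:top} is a variant of Peres' lemma on one-sided ergodic sums \cite{Per}.

Sections 2 and 3 contain the proofs of Theorems~\ref{thm:ord} and~\ref{thm:cha}. The probabilistic lemmas are proved in the Appendix.

\section{Proof of Theorem~\ref{thm:ord}}

\subsection{Auxiliary tools}

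Constants $c,C$ may depend on $L,c_0,\sigma,\tilde\sigma,\phi,R$. An event is \emph{likely} if it has probability at least $1-e^{-c'N}$ for large $N$, where $c'>0$ may depend on all its fixed parameters. The symbol $\mathsf d$ denotes the quadratic Wasserstein distance. The \emph{law} of a tuple of vectors $y_1,\dots,y_n\in\R^d$ is the empirical distribution of $(y_1(i),\dots,y_n(i))$, $i\le d$.

Extend the layers periodically: $W_t=W^{(k(t))}$ and $b_t=b^{(k(t))}$, where $k(t)\in\{1,\dots,L\}$ and $k(t)\equiv t \pmod L$. The orbit of an input $s$ is
\[
x_0=s,\qquad h_t=W_tx_{t-1}+b_t,\qquad x_t=\phi(h_t),\qquad s_m=x_{mL}.
\]
The orbit of the input $0$ is denoted by $h^0_t,x^0_t$.

A \emph{query} to layer $k$ is a pair $e=(x,\beta)\in\R^{n_k}\times\R$. Its Euclidean norm and its \emph{answer} are defined by
\[
|e|^2=\sigma^2|x|^2+\tilde\sigma^2\beta^2,\qquad Ge=W^{(k)}x+\beta b^{(k)} .
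\]
Thus $h_t=Ge_t$ with $e_t=(x_{t-1},1)$. Non-random orthonormal queries have independent standard Gaussian answers. For a suitable $C_0$, the event
\[
\G_0=\{|Ge|\le C_0|e|\ \text{ for all queries }e\}
\]
has probability at least $1-e^{-N}$.

We use three standard facts.
\begin{itemize}
\item \emph{Concentration} \cite{Led}. If $F$ is an $\ell$-Lipschitz function of a standard Gaussian vector, for the usual Euclidean norm, then $\E e^{\lambda(F-\E F)}\le e^{\lambda^2\ell^2/2}$ for all real $\lambda$.
\item \emph{The Brascamp--Lieb inequality} \cite{BL}. A standard Gaussian vector conditioned on a symmetric convex set has second moment matrix at most $I$.
\item \emph{Gaussian conditioning} \cite{Bol}. Suppose that each query in a finite list is a function of the earlier answers and of randomness independent of the network. Apply the Gram--Schmidt procedure within each layer, adding a new unit vector whenever a query is linearly dependent. Then the answers $g_1,g_2,\dots$ to the orthonormalized queries are standard Gaussian, and each is independent of the past.
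\end{itemize}

The first two lemmas concern one non-random input $s$. They hold with probability $1-e^{-KN}$ for any $K$, uniformly in $s$.

\begin{lemma}[Orthogonal queries]\label{lem:orth}
For all $K,\eta>0$ there is $M$ such that, for every $n$ and large $N$, the following holds with probability at least $1-e^{-KN}$. Let $f_1,\dots,f_M$ be any orthonormal linear combinations of those queries among $e_1,\dots,e_n$ that belong to one layer, of output width $d$. Then
\[
\frac1d\sum_{i=1}^d\mathsf d^2\Bigl(\frac1M\sum_{l=1}^M\delta_{(Gf_l)(i)},\,N(0,1)\Bigr)\le\eta^2 .
\]
\end{lemma}

Let $\iota_t$ be the distance from $e_t$ to the span of $e_{t-L},e_{t-2L},\dots$.

\begin{lemma}[Expansion creates new directions]\label{lem:inn}
For all $K,\gamma>0$ there is $n_0$ such that, for every $n\ge n_0$ and large $N$, the following holds with probability at least $1-e^{-KN}$. If $\G_0$ occurs and $s_0,\dots,s_n\in B_R$, then
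\[
\frac1n\sum_{t=1}^n\log\bigl(\sigma|\phi'(h_t)|\bigr)\le\gamma+\frac Cn\sum_{t=1}^n\iota_t .
\]
\end{lemma}

The other three lemmas concern the network alone. A \emph{scheme} consists of unknown vectors $\mathbf y=(y_1,\dots,y_n)$, each assigned to a layer, non-random measurable functions $f_l(\mathbf y)$ with values in the queries to these layers, and tolerances $\varepsilon_l\in[1/N,B]$. It represents the approximate equations $y_l\approx Gf_l(\mathbf y)$. Its \emph{weight} is
\[
\Gamma(\mathbf y)=\prod_{l=1}^n p_{\varepsilon_l}\bigl(y_l-Gf_l(\mathbf y)\bigr),
\]
where $p_\varepsilon$ is the density of $N(0,\varepsilon^2I)$. For the indices of one layer put
\[
Q_{ll'}(\mathbf y)=\av{f_l(\mathbf y),f_{l'}(\mathbf y)}+\varepsilon_l^2\,1_{l=l'} .
\]
We call $\mathbf y$ \emph{$\eta$-Gaussian} if, in each layer, the law of $Q^{-1/2}(y_l)_l$ is within $\mathsf d$-distance $\eta$ of $N(0,I)$. In that case any subfamily $(y_l)_{l\in J}$ of a layer has law within $\eta\|Q_J\|^{1/2}$ of $N(0,Q_J)$, where $Q_J$ is the corresponding submatrix.

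\begin{lemma}[First moment]\label{lem:first}
Fix $n,B,\eta$ and a scheme. It is likely that the integral of $\Gamma$ over all $\mathbf y$ that satisfy $\max_l|f_l(\mathbf y)|\le B$ and are not $\eta$-Gaussian is at most $\exp(-c_0\eta^2N/50)$.
\end{lemma}

The exponent does not depend on $n$. The same is true in the next lemma, which makes a perturbation decay at a small total cost even if the dynamics is neutral.

Fix a starting layer, integers $p,\tau$ and numbers $\chi_0,\dots,\chi_{p-1}>0$, and count the layers from the starting one. Put
\begin{equation}\label{wt}
w_t=\Bigl(1+\frac t\tau\Bigr)^{-4}\prod_{r<t}\chi_r,\qquad
\delta_0=1,\qquad \delta_t^2=\frac{w_t}{t+\tau}\quad(1\le t\le p).
\end{equation}
Call diagonal matrices $D_t$ \emph{admissible} if $\|D_t\|\le\sup\phi'$ and $\sigma^2\av{D_t^2}\le\chi_t$. For independent standard Gaussian vectors $\xi_0,\dots,\xi_p$ define
\begin{equation}\label{ut}
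u_0=\xi_0,\qquad u_t=W_tD_{t-1}u_{t-1}+\delta_t\xi_t,\qquad
\mathcal U=\bigl\{|\xi_t|\le2,\ \av{u_t^4}\le4w_t^2\ \text{ for all }t\le p\bigr\}.
\end{equation}

\begin{lemma}[Damped perturbations]\label{lem:damp}
There are $C_1,\tau_0$, depending only on $c_0$, such that for $\tau\ge\tau_0$ it is likely that $\PP_\xi(\mathcal U)\ge e^{-C_1N/\tau}$ for all admissible $D_0,\dots,D_{p-1}$ simultaneously.
\end{lemma}

Finally, for $t_0\in L\mathbb N$ we freeze the slopes along the orbit of $0$:
\begin{equation}\label{frozen}
H_t=h^0_{t_0+k(t)},\qquad \bar D_t=\mathrm{diag}\,\phi'(H_t),\qquad
P_{t',t}=W_{t'}\bar D_{t'-1}W_{t'-1}\cdots\bar D_{t+1}W_{t+1}.
\end{equation}

\begin{lemma}[Sparse blocks]\label{lem:sparse}
For all $n,\eta$ there is $\theta\in(0,\eta)$ such that, for every $t_0$, the following is likely: $\|EP_{t',t}E'\|\le\eta$ for all $0\le t<t'\le n$ and all coordinate projections $E,E'$ of rank at most $\theta N$.
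\end{lemma}

\subsection{Outline of the proof}

Among $e^{KN}$ inputs, some will violate mean-field theory at first. We must show that the violation cannot sustain itself. There are five steps.
\begin{itemize}
\item \textbf{Step 1:} Pass from a sequence of counterexamples to a dynamical system in Hilbert space.
\item \textbf{Step 2:} Show that every recurrent non-expanding orbit of this system obeys mean-field theory.
\item \textbf{Step 3:} Construct the fixed point $s^*$ and a neighborhood attracted to it.
\item \textbf{Step 4:} Show that the dynamics extends continuously to the weak limit points of the orbit of $s$.
\item \textbf{Step 5:} Find a recurrent non-expanding point among these limit points.
\end{itemize}

\subsection{Step 1: Passage to infinite width}

List as $\G_1,\G_2,\dots$ the events of Lemmas~\ref{lem:first}--\ref{lem:sparse} for all rational values of their parameters. In Lemma~\ref{lem:first} we take the schemes described in Steps 2 and 3. Each of them is specified by finitely many rational numbers, so the list is countable. Similarly, list as $\mathcal E_1(s),\mathcal E_2(s),\dots$ the events of Lemmas~\ref{lem:orth} and~\ref{lem:inn}, with $K+1$ in place of $K$. We will prove a deterministic statement.

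\medskip
\noindent\textbf{Claim.} \emph{There is $j$ such that every network with $N\ge j$ in $\G_0\cap\dots\cap\G_j$ has two properties. First, it satisfies Theorem~\ref{thm:ord}(i) with $T=j$. Second, $|s_j-s^*|\le1/j$ whenever $s_0,\dots,s_j\in B_R$ and $\mathcal E_1(s),\dots,\mathcal E_j(s)$ hold.}
\medskip

The Claim implies the theorem. Indeed, $\G_0\cap\dots\cap\G_j$ is likely. The inputs for which some $\mathcal E_i(s)$ with $i\le j$ fails have expected $\nu$-measure at most $je^{-(K+1)N}$, and Markov's inequality applies.

Suppose that the Claim is false, and choose a counterexample for each $j$. Fix a non-principal ultrafilter on $\mathbb N$. Limits in $j$ are taken along it, and ``almost all $j$'' refers to a set in it. Each listed event holds for almost all $j$.

Let $\mathcal H_k$ consist of the sequences $y^{(j)}\in\R^{n_{k+1}}$ bounded in $|\cdot|$, modulo those tending to zero. With the limiting inner product it is a Hilbert space. The spaces of queries are defined in the same way. By $\G_0$, the map $G$ acts on them as a bounded operator. Lipschitz functions act coordinatewise. A tuple in $\mathcal H_k$ is \emph{Gaussian with covariance $Q$} if the laws of its representatives converge in $\mathsf d$ to $N(0,Q)$.

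For Lipschitz $\psi$ and $v\ge0$ write
\[
\psi_v(y)=\E\,\psi(y+\sqrt vZ),\qquad \Var_v\psi(y)=\Var\,\psi(y+\sqrt vZ).
\]
A \emph{state} of layer $k$ is a pair $z=(a,v)\in\mathcal H_k\times[0,\infty)$. With $W,b$ the parameters of the next layer, define
\begin{equation}\label{tap}
\T z=\bigl(W\phi_v(a)+b,\ \sigma^2\av{\Var_v\phi(a)}\bigr),\qquad
q(z)=|a|^2+v,\qquad \chi(z)=\sigma^2|\phi'_v(a)|^2 .
\end{equation}
For $v=0$ the map $\T$ is one layer of the network. We say that states of one layer \emph{converge}, $z_l\to z$, if $a_l\rightharpoonup a$ weakly and $q(z_l)\to q(z)$. By (A1) and Chebyshev's inequality, $\chi$ is bounded away from zero on every set where $q$ is bounded.

Call a state $z$ \emph{quiet} if its orbit $z_t=\T^tz=(a_t,v_t)$ is bounded and
\begin{equation}\label{quiet}
\prod_{t<n}\chi(z_t)\le1\ \text{ for all }n,\qquad
z_{r_l}\to z\ \text{ for some }r_l\to\infty .
\end{equation}

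\subsection{Step 2: Quiet orbits obey mean-field theory}

For $t\ge1$ the vector $a_t$ is the answer to the query $(\phi_{v_{t-1}}(a_{t-1}),1)$.

\begin{proposition}\label{pro:gauss}
Any finitely many vectors $h^0_t$ of one layer are Gaussian, with covariance equal to the Gram matrix of their queries. If $z$ is quiet, the same holds for the vectors $h^0_t$ and $a_t$, $t\ge1$, taken together.
\end{proposition}

\noindent\emph{Proof.} Fix a horizon $n$ and a small $\eta$ with $1/\eta\in\mathbb N$. The \emph{reference scheme} has unknowns $y^0_1,\dots,y^0_n$, queries $(0,1)$ and $(\phi(y^0_{t-1}),1)$ for $t\ge2$, and tolerances $1/N$. Its weight is the density of the orbit of $0$ with Gaussian noise of size $1/N$ added at each step. On $\G_0$ it therefore gives mass at least $1/2$ to the set
\begin{equation}\label{ref}
|y^0_t-h^0_t|\le C_n/N,\qquad t\le n .
\end{equation}
By Lemma~\ref{lem:first}, this set contains an $\eta$-Gaussian point. Letting $\eta\to0$ proves the first statement.

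Now let $z$ be quiet. Constants may depend on $z$. Put $\tau=\eta^{-3}$ and $\varepsilon=\eta^8$. A weakly convergent sequence in a Hilbert space has a subsequence whose averages converge in norm. So there are return times $r_1,\dots,r_M>n$ such that
\begin{equation}\label{close}
\Bigl|a_0-\frac1M\sum_{l}a_{r_l}\Bigr|<\varepsilon\eta^3,\qquad
\Bigl(1+\frac{r_l-1}\tau\Bigr)^{-2}\le\eta^3 .
\end{equation}
Let $p=\max r_l$, and choose rational $\chi_t\in(\chi(z_t),2^{1/p}\chi(z_t))$. In \eqref{wt} we then have
\[
w_t\le2(1+t/\tau)^{-4},\qquad w_{t-1}\le Cw_t .
\]

Replace $v_0,\dots,v_{p-1}$ by nearby rational numbers. Take a representative of $a_0$, and compute $a_{t+1}=W_{t+1}\phi_{v_t}(a_t)+b_{t+1}$ in the $j$-th network. This changes $a_1,\dots,a_p$ as little as we wish, and in particular by less than $\varepsilon$. So for almost all $j$ the inequality \eqref{close} persists, and the matrices $D_t=\mathrm{diag}\,\phi'_{v_t}(a_t)$ are admissible.

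Add to the reference scheme the unknowns $y_0,\dots,y_p$, with tolerances $\varepsilon\delta_t$ and queries
\[
f_t=(\phi_{v_{t-1}}(y_{t-1}),1)\quad(1\le t\le p),\qquad f_0=\frac1M\sum_lf_{r_l}.
\]
The query $f_0$ closes the orbit into a loop. As a result, the scheme does not involve $a_0$, which depends on the weights.

Substitute $y_t=a_t+\varepsilon u_t$, with $u_t$ from \eqref{ut}, and write
\[
y_t-Gf_t=\varepsilon\delta_t(\xi_t+\rho_t).
\]
On $\mathcal U$, \eqref{close} gives $|\rho_0|\le C\eta^3$. For $t\ge1$, Taylor's formula gives
\[
|\rho_t|\le\frac{C\varepsilon^2\av{u_{t-1}^4}^{1/2}}{\varepsilon\delta_t}
\le C\varepsilon\sqrt{w_t(t+\tau)}\le C\varepsilon\tau^2(t+\tau)^{-3/2}.
\]
Hence $\sum_t|\rho_t|\le C\eta^3+C\varepsilon\tau^{3/2}\le C\eta^3$, with $C$ independent of $p$. The substitution is block triangular, and its Jacobian cancels the scale factors of the densities. By Lemma~\ref{lem:damp}, the mass of these configurations is
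\begin{equation}\label{mass}
\int_{\mathcal U}\prod_tp_1(\xi_t+\rho_t)\,d\xi
\ge\int_{\mathcal U}\prod_tp_1(\xi_t)\,e^{-(N/c_0)(2|\rho_t|+|\rho_t|^2)}\,d\xi\ge e^{-C\eta^3N}.
\end{equation}

For small $\eta$, half of this mass exceeds the bound in Lemma~\ref{lem:first}. So some configuration satisfying \eqref{ref} and $|y_t-a_t|\le C\varepsilon$ is $\eta$-Gaussian. Letting $\eta\to0$ finishes the proof. \hfill$\square$
\medskip

Let $(U,U')$ be centered Gaussian with variances $q,q'$ and covariance $\kappa$, and put
\[
\mathcal C_{q,q'}(\kappa)=\tilde\sigma^2+\sigma^2\E\,\phi(U)\phi(U'),\qquad \mathcal C=\mathcal C_{q_*,q_*}.
\]
Let $z'=(a',v')$ and $z''=(a'',v'')$ be states of the same layer, each equal to some $(h^0_t,0)$ or to some $z_t$ with $t\ge1$. Proposition~\ref{pro:gauss} shows that one application of $\T$ acts by
\begin{equation}\label{mf}
q(z')\mapsto V(q(z')),\qquad
\av{a',a''}\mapsto\mathcal C_{q(z'),q(z'')}(\av{a',a''}).
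\end{equation}
By (A2), the values of $q$ tend to $q_*$. Also $\mathcal C(q_*)=q_*$ and $|\mathcal C'|=\sigma^2|\E\phi'(U)\phi'(U')|\le\chi_*$. By uniform continuity,
\[
|\mathcal C_{q,q'}(\kappa)-q_*|\le\chi_*|\kappa-q_*|+o(1)\qquad\text{as }q,q'\to q_* .
\]
Since $\chi_*<1$, all inner products in \eqref{mf} tend to $q_*$ as both times tend to infinity. Hence there are $h^*_k\in\mathcal H_k$ such that, in norm,
\begin{equation}\label{conv}
h^0_{k+mL}\to h^*_k\quad(m\to\infty).
\end{equation}
Moreover, along every quiet orbit, the states of layer $k$ converge to $(h^*_k,0)$.

\subsection{Step 3: The fixed point and its neighborhood}

We use the notation \eqref{frozen}. Let $A=W_{L+1}\bar D_L\cdots W_2\bar D_1$.

\begin{lemma}\label{lem:res}
There is $\zeta\in(0,1)$ such that, for every large $t_0$ and almost all $j$, we have $\|(\lambda-A)^{-1}\|\le1/\zeta$ for all complex $\lambda$ with $|\lambda|\ge1$.
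\end{lemma}

\noindent\emph{Proof.} If the bound fails, there is $\lambda\in\mathbb Q+i\mathbb Q$ with $1\le|\lambda|\le C$ such that, for almost all $j$, some complex unit vector $F_1$ satisfies $|AF_1-\lambda F_1|\le2\zeta$. Put $F_{t+1}=W_{t+1}\bar D_tF_t$.

Take $\eta,\tau,\varepsilon$ as in Step 2, and take all $\chi_t=1$. The matrices $\bar D_t$ are admissible for large $t_0$, because $\chi_*<1$. Choose $m$ with $w_{mL-1}\le\eta^6$. Then choose $\zeta=\zeta(\eta)\le\eta$ so small that
\[
|F_1-\lambda^{-l}A^lF_1|\le C^m\zeta\le\varepsilon\eta^3,\qquad l\le m .
\]
These choices do not depend on $t_0$.

To the reference scheme of length $t_0+L$ add the real and imaginary parts of unknowns $y_1,\dots,y_{mL+1}$. Their tolerances are $\varepsilon\delta_{t-1}$, and their queries are the real and imaginary parts of
\[
f_{t+1}=\bigl(\phi'(y^0_{t_0+k(t)})\,y_t,\ 0\bigr),\qquad f_1=\lambda^{-m}f_{mL+1}.
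\]
On the set \eqref{ref}, multiplication by $\phi'(y^0_{t_0+k(t)})$ differs from $\bar D_t$ by $O(N^{-1/2})$ in operator norm. Substitute $y_t=F_t+\varepsilon(u_{t-1}+iu'_{t-1})$, where $u,u'$ are independent copies of \eqref{ut} started in layer 1. The error $\rho$ in the equation for $y_1$ is at most $C\eta^3$, and the other errors tend to zero with $j$. The estimate \eqref{mass} therefore holds for each reference configuration in \eqref{ref}, and Lemma~\ref{lem:first} applies as before.

We conclude that for $t\le L+1$ the law of $(H_t,\mathrm{Re}\,F_t,\mathrm{Im}\,F_t)$ is within $C\eta$ of a centered Gaussian law. Its covariance is the Gram matrix of the queries, and it is bounded by $C$.

Below, $o(1)$ refers to $\eta\to0$ and $t_0\to\infty$. Put $\alpha_t=\av{H_tF_t}$. We use \eqref{conv}, Gaussian regression, and the formula $qV'(q)=\sigma^2\E[U\phi(U)\phi'(U)]$ for $U\sim N(0,q)$. They give
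\[
\alpha_{t+1}=\sigma^2\av{\phi(H_t)\phi'(H_t)F_t}+o(1)=V'(q_*)\alpha_t+o(1),\qquad t\le L .
\]
But $\alpha_{L+1}=\lambda\alpha_1+o(1)$, and $|V'(q_*)|<1\le|\lambda|$. So all $\alpha_t$ are $o(1)$, and $F_t$ is asymptotically independent of $H_t$. Therefore
\[
|F_{t+1}|^2=\sigma^2|\phi'(H_t)F_t|^2+o(1)=\chi_*|F_t|^2+o(1).
\]
This yields $|\lambda|^2=\chi_*^L+o(1)$, which is impossible for small $\eta$ and large $t_0$. \hfill$\square$
\medskip

By the Neumann series, the resolvent is bounded by $2/\zeta$ for $|\lambda|\ge1-\zeta/2$. Cauchy's formula gives $\|A^m\|\le(2/\zeta)(1-\zeta/2)^m$. Hence
\begin{equation}\label{pow}
\|P_{t',t}\|\le C\beta^{t'-t},
\end{equation}
where $C$ and $\beta<1$ do not depend on $t_0$.

Let $s,s'$ lie in the ball $\mathcal B$ of radius $r$ around $x^0_{t_0}$, and let $n=mL$. Then
\[
\X^m(s)-\X^m(s')=D_nW_n\cdots D_1W_1(s-s'),
\]
where the diagonal matrices $D_t$ contain the secant slopes of $\phi$. Take $\theta=\theta(n,\eta)$ from Lemma~\ref{lem:sparse}. By (A1) and \eqref{conv}, $\av{(D_t-\bar D_t)^2}\le c_0\theta^3$ for $t\le n$, if $r$ is small and $t_0$ is large. So
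\[
D_t=\bar D_t+E_t+E'_t,
\]
where $\|E_t'\|\le\theta$, $\|E_t\|\le C$, and $E_t$ has at most $\theta N$ nonzero entries.

Dropping all $E'_t$ changes the product by at most $C^n\theta$. Expand what remains in the $E_t$. By \eqref{pow}, the terms with at most one $E_t$ contribute at most $C(n+1)\beta^n$. Every other term contains a factor $E_{t'}P_{t',t}E_t$, so by Lemma~\ref{lem:sparse} these terms contribute at most $C^n\eta$. Choose $m$, then $\eta$, then $r$. We find that $\X^m$ is $\frac12$-Lipschitz on $\mathcal B$, for every large $t_0$ and almost all $j$.

By \eqref{conv}, we may fix $t_0$ so that $\X$ and $\X^m$ move $x^0_{t_0}$ by an arbitrarily small multiple of $r$. Then $\X^m$ maps $\mathcal B$ into itself. Its unique fixed point $s^*$ in $\mathcal B$ is close to the center. The point $\X(s^*)$ lies in $\mathcal B$ and is also fixed by $\X^m$, so $\X(s^*)=s^*$. Thus, for almost all $j$,
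\begin{equation}\label{local}
|\X^l(s)-s^*|\le C'2^{-l/m}|s-s^*|,\qquad s\in\mathcal B,\quad l\ge0,
\end{equation}
with $C',m,r$ independent of $j$. This proves the first property in the Claim for almost all $j$. It also shows that the sequence of points $s^*$ represents $\phi(h^*_L)$.

\subsection{Step 4: Weak limits of an orbit}

For almost all $j$, the counterexample must therefore include an input $s$ that violates the second property. These inputs define a bounded orbit $h_t=Ge_t\in\mathcal H_{k(t)}$, $t\ge1$. Let $\LL$ be the set of limit points of the states $(h_t,0)$ as $t\to\infty$. The orbit spans separable subspaces, so $\LL$ is nonempty, compact and metrizable.

The next lemma says that whatever is lost in a weak limit behaves like independent Gaussian noise.

\begin{lemma}\label{lem:weak}
If $(h_{t_l},0)\to(a,v)$, then for every Lipschitz $\psi$
\begin{equation}\label{weak}
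\psi(h_{t_l})\rightharpoonup\psi_v(a),\qquad
|\psi(h_{t_l})-\psi_v(a)|^2\to\av{\Var_v\psi(a)}.
\end{equation}
Moreover, $(h_{t_l+1},0)\to\T(a,v)$.
\end{lemma}

\noindent\emph{Proof.} Passing to a subsequence, assume that $e_{t_l}\rightharpoonup e$ and $|e_{t_l}-e|^2\to v'$. Then $a=Ge$. We first prove \eqref{weak} with $v'$ in place of $v$. This is clear if $v'=0$, so let $v'>0$.

Fix a rational $\eta$, and take $M$ from Lemma~\ref{lem:orth}. The vectors $e_{t_l}-e$ tend weakly to zero and lie in the closed span of the queries. So arbitrarily far along any subsequence we can find a set $J$ of $M$ indices, and orthonormal finite combinations $f_l$ of the queries, such that
\[
|e_{t_l}-e-\sqrt{v'}f_l|\le\eta,\qquad l\in J .
\]
In the $j$-th network the $f_l$ become orthonormal after a correction that tends to zero. By Lemma~\ref{lem:orth} and $\G_0$, the empirical distribution of $(h_{t_l}(i))_{l\in J}$ is within $\mathsf d$-distance $C\eta$ of $N(a(i),v')$, in mean square over $i$. Hence
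\[
\Bigl|\frac1M\sum_{l\in J}\psi(h_{t_l})-\psi_{v'}(a)\Bigr|=O(\eta),\qquad
\frac1M\sum_{l\in J}|\psi(h_{t_l})-\psi_{v'}(a)|^2=\av{\Var_{v'}\psi(a)}+O(\eta).
\]
Since $\eta$ is arbitrary, this identifies all subsequential limits in \eqref{weak}.

The choice $\psi(y)=y$ gives $v=v'$. So we have also proved the implication
\begin{equation}\label{query}
e_{t_l}\rightharpoonup e,\quad |e_{t_l}-e|^2\to v'\quad\Longrightarrow\quad(h_{t_l},0)\to(Ge,v').
\end{equation}
The last assertion follows from \eqref{weak} with $\psi=\phi$, and from \eqref{query} at the times $t_l+1$. \hfill$\square$
\medskip

It follows that $\T\LL\subset\LL$ and that $\T$ is continuous on $\LL$. Indeed, if $z_l\to z$ in $\LL$, choose times $t_l$ such that $(h_{t_l},0)$ and $(h_{t_l+1},0)$ are within $1/l$ of $z_l$ and $\T z_l$, and apply the lemma. In the same way, \eqref{weak} with $\psi=\phi'$ shows that $(a,v)\mapsto\av{\phi'_v(a),y}$ is continuous on $\LL$ for each fixed $y$. Hence $\log\chi$ is bounded and lower semicontinuous on $\LL$.

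\subsection{Step 5: A quiet limit point}

Put $S_n(z)=\sum_{t<n}\log\chi(\T^tz)$. The set
\[
\mathcal R=\{z\in\LL:\ S_n(z)\le0\text{ for all }n\}
\]
is closed.

\begin{lemma}\label{lem:top}
Either $\LL$ contains a quiet state, or $S_n\ge c'n-C'$ on $\LL$ for some $c',C'>0$ and all $n$.
\end{lemma}

\noindent\emph{Proof.} Let $\mathcal M\subset\LL$ be closed, forward invariant and disjoint from $\mathcal R$. Finitely many open sets $\{S_n>1/l\}$ cover $\mathcal M$. Cutting an orbit into the corresponding pieces gives $S_n\ge c'n-C'$ on $\mathcal M$. This settles the case $\mathcal R=\emptyset$.

If $z\in\mathcal R$, its set of limit points $\omega(z)$ meets $\mathcal R$. Otherwise some $S_n$ would exceed $1$ on a neighborhood of $\omega(z)$, and the sums along the orbit of $z$ would be unbounded above.

By compactness and Zorn's lemma, there is a minimal closed forward invariant set $\mathcal M$ that meets $\mathcal R$. For $z\in\mathcal M\cap\mathcal R$, minimality gives $\omega(z)=\mathcal M$. So $z\in\omega(z)$, and $z$ is quiet. \hfill$\square$
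\medskip

We now exclude the second alternative. By the Cauchy--Schwarz inequality and Gaussian integration by parts,
\[
\Var_v\phi(y)\ge\bigl(\E\,Z\phi(y+\sqrt vZ)\bigr)^2=v\,\phi'_v(y)^2 .
\]
So $v_n\ge e^{S_n(z)}v_0$ along every orbit in $\LL$. Since $v$ is bounded on $\LL$, the second alternative forces $v=0$ on $\LL$.

Then every weak limit of the $h_t$ is a limit in norm, so the sequences $h_t$ and $e_t$ are precompact. In a precompact sequence, the distance from a term to the set of its predecessors tends to zero. Hence $\lim_j\iota_t\to0$ as $t\to\infty$, and Lemma~\ref{lem:inn} gives
\[
\limsup_{n\to\infty}\frac1n\sum_{t\le n}\log\chi(h_t,0)\le0 .
\]
On the other hand, choose $n$ with $S_n\ge2$ on $\LL$. Since the orbit approaches $\LL$ in norm, $S_n(h_t,0)\ge1$ for all large $t$. This is a contradiction.

Therefore $\LL$ contains a quiet state. By Step 2, the closed invariant set $\LL$ contains $(h^*_L,0)$. So a subsequence of $h_{mL}$ converges to $h^*_L$ weakly and with convergence of norms, hence in norm. Consequently there is $m_1$ such that $s_{m_1}\in\mathcal B$ for almost all $j$. By \eqref{local}, $|s_j-s^*|\le1/j$ for almost all $j$. This contradicts the choice of the inputs, and proves the Claim and Theorem~\ref{thm:ord}.

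\section{Proof of Theorem~\ref{thm:cha}}

By the Hermite expansion, $\mathcal C$ is a power series with nonnegative coefficients. So it is increasing and convex on $[0,q_*]$. Also $\mathcal C(0)>0$, $\mathcal C(q_*)=q_*$ and $\mathcal C'(q_*)=\chi_*>1$. Hence $\mathcal C$ has a unique fixed point $\kappa_*\in(0,q_*)$, which attracts $[0,q_*)$. Put
\[
d_*=\sqrt{q_*-\kappa_*}\,/\sigma .
\]

We make the reduction of Step 1. If the theorem fails, then for each $j$ there are a network with $N\ge j$ and an input that satisfy the first $j$ events of both lists, such that $s_0,\dots,s_j$ lie in $B_R$ and no $M$ of them are pairwise $d_*$-separated.

The assumption $\chi_*<1$ was not used in Proposition~\ref{pro:gauss}, in \eqref{mf}, in Step 4, or in the construction of a quiet state in Step 5. So $\LL$ contains a quiet state $z$, and \eqref{mf} holds along its orbit. By continuity of $\T$, each $z_t$ is recurrent. Thus (A2) gives $q(z_t)=q_*$ for all $t$, and
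\[
|a_{t+1}|^2=\mathcal C(|a_t|^2),\qquad t\ge1 .
\]
If $v_1=0$, then $v_t=0$ and $\chi(z_t)=\chi_*>1$ for all $t\ge1$, contrary to \eqref{quiet}. So $|a_1|^2<q_*$, and $v_t\to q_*-\kappa_*$.

It follows that $\LL$ contains a state $(a,v)$ of layer $1$ with $2v>q_*-\kappa_*$. By \eqref{query}, there are queries $(s_{m_l},1)$ that converge weakly, and whose squared distance to the limit tends to $v$. We can select $M$ of them for which all the numbers $\sigma^2|s_{m_l}-s_{m_{l'}}|^2$, $l\ne l'$, are arbitrarily close to $2v$. These iterates are pairwise $d_*$-separated for almost all $j$. This contradiction proves the theorem.

\section{Appendix}

\subsection*{A: Proofs of Lemmas~\ref{lem:orth} and~\ref{lem:sparse}}

\emph{Lemma~\ref{lem:orth}.} By Gaussian conditioning, $(Gf_l)_l=O(g_t)_t$. Here the $g_t$ are at most $n$ independent standard Gaussian vectors, and $O$ has $M$ orthonormal rows. Let $F(O)$ be the square root of the quantity to be estimated.

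For non-random $O$, this is an $(Md)^{-1/2}$-Lipschitz function of $Md$ standard Gaussian variables. Empirical distributions converge in $\mathsf d$ in mean square, so $\E F(O)\le\eta/3$ for large $M$. Hence
\[
\PP\{F(O)>2\eta/3\}\le e^{-Md\eta^2/18}\le e^{-2KN}
\]
for a suitable $M=M(K,\eta)$. Outside an event of probability $ne^{-2KN}$, all $|g_t|$ are bounded by a constant. It then suffices to consider $O$ in a net whose size does not depend on $N$. A union bound over this net and the layers completes the proof.

\medskip
\noindent\emph{Lemma~\ref{lem:sparse}.} Fix unit vectors $y,y'$. Compute $t_0+L$ steps of the orbit of $0$, and then compute $P_{t',t}y$. By Gaussian conditioning, $P_{t',t}y=\sum_l\alpha_lg_l$ with at most $t_0+L+n$ terms. On $\G_0$ we have $\sum\alpha_l^2\le C^n$.

The variables $\av{y',g_l}$ are independent and centered Gaussian, with variance at most $1/(c_0N)$. So, for large $N$,
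\[
\PP\bigl(\G_0\cap\{|\av{y',P_{t',t}y}|>\eta/2\}\bigr)\le e^{-c'N},
\]
where $c'=c'(n,\eta)$ does not depend on $t_0$. The $\frac14$-nets of the unit spheres of all coordinate subspaces of dimension at most $\theta N$ contain at most $e^{C\theta\log(e/\theta)N}$ points in total. Choose $\theta$ small and take a union bound.

\subsection*{B: Proof of Lemma~\ref{lem:inn}}

By Gaussian conditioning, $h_t=\hat h_t+\iota_tg_t$, where $\hat h_t$ and $\iota_t$ are determined by the past $g_1,\dots,g_{t-1}$. So is the space $E_t=\mathrm{span}(x_{t-L},x_{t-2L},\dots)$, whose dimension is at most $n$. Since $\phi'>0$, induction shows that $\iota_t>0$ almost surely. Put
\[
\varrho_t=\frac{\mathrm{dist}(x_t,E_t)}{\iota_t},\qquad
\bar\varrho_t^{\,2}=\frac{\av{\Var_{\iota_t^2}\phi(\hat h_t)}}{\iota_t^2}.
\]
Then $\iota_{t+1}\ge\sigma\varrho_t\iota_t$.

Under the hypotheses of the lemma, the events $\mathcal A_t=\{|\hat h_t|,\iota_t,|g_t|\le C_2\}$ hold for $t\le n$, with $C_2$ depending only on $R$ and the model. On $\mathcal A_t$, both $\bar\varrho_t$ and $|\phi'(h_t)|$ lie in an interval $[c,C]$. By Taylor's formula they differ by at most $C\iota_t$. Also $\iota_1\ge\tilde\sigma$ and $\iota_{n+1}\le C$. So it suffices to show that
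\begin{equation}\label{Y}
\PP\Bigl\{\sum_{t\le n}Y_t>\frac{\gamma n}2\Bigr\}\le e^{-KN},\qquad
Y_t=1_{\mathcal A_t}\log_+(\bar\varrho_t/\varrho_t).
\end{equation}

Condition on the past, and let $d$ be the dimension of $g_t$. The function $\varrho_t$ is $Cd^{-1/2}$-Lipschitz in $g_t$. The coordinates of $x_t$ are independent, so $\E\varrho_t^2\ge\bar\varrho_t^{\,2}-Cn/d$. By concentration, $\PP\{Y_t>\gamma/4\}\le e^{-c(\gamma)N}$ for large $N$.

For the far tail, suppose that $\mathcal A_t$ holds and $\varrho_t\le\epsilon\le1$. Then $|x_t-y|\le2\epsilon\iota_t$ for one of at most $(C/\epsilon)^n$ points $y$. These points form a net in the part of $E_t$ within $C\iota_t$ of $\phi(\hat h_t)$. By Chebyshev's inequality, at least $d/4$ coordinates satisfy
\[
|\hat h_t(i)|\le2C_2,\qquad |g_t(i)|\le2C_2,\qquad |x_t(i)-y(i)|\le4\epsilon\iota_t .
\]
By (A1), this confines each such $g_t(i)$ to an interval of length $C\epsilon$. The probability is at most
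\[
(C/\epsilon)^n\,2^d\,(C\epsilon)^{d/4}\le\epsilon^{d/8}
\]
for large $N$ and $\epsilon\le\epsilon_0$, where $\epsilon_0$ does not depend on $n$.

Together the two bounds give $\PP\{Y_t>y\mid\text{past}\}\le e^{-2\lambda Ny}$ for all $y\ge\gamma/4$, with $\lambda=\lambda(\gamma)>0$ independent of $n$. Hence
\[
\E\bigl[e^{\lambda N(Y_t-\gamma/4)_+}\mid\text{past}\bigr]\le2 .
\]
The probability in \eqref{Y} is therefore at most $2^ne^{-\lambda\gamma nN/4}$. It remains to take $n_0\ge4(K+1)/(\lambda\gamma)$.

\subsection*{C: Proof of Lemma~\ref{lem:first}}

Let $\pi_Q$ be the density of $\mathbf y$ under which the layers are independent and the rows $(y_l(i))_l$ in each layer are i.i.d.\ $N(0,Q)$. For fixed $\mathbf y$ the queries are non-random, so
\[
\E\,\Gamma(\mathbf y)=\pi_{Q(\mathbf y)}(\mathbf y).
\]
The matrices $Q(\mathbf y)$ under consideration are bounded and satisfy $Q\ge N^{-2}I$. There is a family of polynomially many $Q'$ such that each $Q$ satisfies $Q\le Q'\le Q+N^{-4}I$ for one of them. For this $Q'$ we have $\pi_Q\le2\pi_{Q'}$ and $\|Q^{-1/2}Q'^{1/2}-I\|\le1/N$. Consequently, if $\mathbf y$ is not $\eta$-Gaussian, then in some layer the law of $Q'^{-1/2}(y_l)_l$ is at distance more than $\eta/2$ from $N(0,I)$.

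Under $\pi_{Q'}$, this distance is a $(c_0N)^{-1/2}$-Lipschitz function of standard Gaussian variables, and its mean tends to zero. So the expected integral is at most $N^{C_n}e^{-c_0\eta^2N/10}$. Markov's inequality completes the proof.

\subsection*{D: Proof of Lemma~\ref{lem:damp}}

Let $\mathcal U'$ be the event that $\av{u_t^4}\le4w_t^2$ for all $t\le p$. The probability that some $|\xi_t|$ exceeds $2$ is at most $(p+1)e^{-c_0N/2}$. For large $\tau_0$ it therefore suffices to bound
\[
F(W,D)=\log\PP_\xi(\mathcal U')
\]
from below. We first average over the weights. We then show that $F$ concentrates at speed $N^2$, which allows a union bound over $D$.

\medskip
\noindent\emph{The averaged bound.} Fix an admissible $D$. By Gaussian conditioning, the $u_t$ are functions of $\xi$ and of independent standard Gaussian vectors $g_1,\dots,g_p$. Let $\PP'$ be the law obtained by changing the variance of $g_t$ to $1-5/(t+\tau)$. Its relative entropy is at most
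\[
\frac N{c_0}\sum_{t\ge1}\frac{25}{2(t+\tau)^2}\le\frac{13N}{c_0\tau}.
\]

We claim that under $\PP'$ we have $\av{(u_t-\sqrt{\omega_t}\,\tilde g_t)^4}\to0$ in probability, uniformly in $D$. Here $\tilde g_t$ is standard Gaussian and independent of the past, $\omega_0=1$, and
\[
\omega_t=\Bigl(1-\frac5{t+\tau}\Bigr)\sigma^2\av{D_{t-1}^2}\,\omega_{t-1}+\delta_t^2 .
\]
Indeed, $\tilde g_{t-1}$ is independent of the orthonormalized queries used up to step $t-1$. By induction, the query $(D_{t-1}u_{t-1},0)$ is asymptotically orthogonal to them, and its squared norm is $\sigma^2\av{D_{t-1}^2}\omega_{t-1}+o(1)$. This gives the claim at step $t$.

Since $(1-5/l)(1-1/l)^{-4}\le1-1/l$, induction also gives $\omega_t\le w_t$. As $\E Z^4=3$, we get $\PP'(\mathcal U')\to1$. The entropy inequality
\[
\PP'(\mathcal U')\log\frac1{\PP(\mathcal U')}\le\mathrm{KL}(\PP'\|\PP)+\log2
\]
now yields, for large $\tau_0$ and $N$,
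\begin{equation}\label{ann}
\E\bigl[1_{\G_0}e^{F(W,D)}\bigr]\ge\PP(\mathcal U')-e^{-N}\ge e^{-14N/(c_0\tau)} .
\end{equation}

\medskip
\noindent\emph{Concentration.} Below, $C'$ and $c'$ depend on all parameters of the lemma. Write $e^F$ as the integral of
\[
p_1(u_0)\prod_{t\ge1}p_{\delta_t}(u_t-W_tD_{t-1}u_{t-1})
\]
over a fixed symmetric convex set of $u$. The gradient of $F$ in $W^{(k)}$ is a sum of matrices
\[
\delta_t^{-1}\,\E_\xi\bigl[\xi_tu_{t-1}^T\mid\mathcal U'\bigr]D_{t-1}.
\]
On $\G_0$, the linear map $\xi\mapsto u$ has norm at most $C'$. By the Brascamp--Lieb inequality, each conditional expectation above has operator norm at most $C'$. Its Frobenius norm is thus at most $C'\sqrt N$. So, on the convex set $\G_0$, the function $F$ is $C'$-Lipschitz in the standardized entries of the weights.

Apply Gaussian concentration to a Lipschitz extension of $F$. By \eqref{ann}, its mean is at least $-14N/(c_0\tau)-C'$. Therefore
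\[
\PP\bigl(\G_0\cap\{F(W,D)<-15N/(c_0\tau)\}\bigr)\le e^{-c'N^2}.
\]

The same differentiation shows that on $\G_0$ the function $F/N$ is $C'$-Lipschitz in $D$ for the operator norm. The admissible $D$ form a convex set which, for any fixed mesh, has a net of size $e^{O(N)}$. A union bound over this net proves the lemma with $C_1=17/c_0$.

\begin{thebibliography}{99}

\bibitem{AS} A.~Agarwala, S.~Schoenholz, Deep equilibrium networks are sensitive to initialization statistics, arXiv:2207.09432.

\bibitem{BKS} L.~Berlyand, O.~Krupchytskyi, V.~Slavin, Random weights of DNNs and emergence of fixed points, arXiv:2501.04182.

\bibitem{BSSSS} L.~Berlyand, R.~Sarapin, Y.~Shmalo, V.~Slavin, S.~Sodin, Randomly initialized autoencoders: fixed points and edge-of-chaos, arXiv:2608.14638.

\bibitem{Bol} E.~Bolthausen, An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model, \emph{Comm. Math. Phys.} 325 (2014).

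\bibitem{BL} H.~J.~Brascamp, E.~H.~Lieb, On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, \emph{J. Funct. Anal.} 22 (1976).

\bibitem{Ces} B.~Cessac, Increase in complexity in random neural networks, \emph{J. Physique I} 5 (1995).

\bibitem{DFGSV} S.~Dirksen, P.~Finke, P.~Geuchen, D.~St\"oger, F.~Voigtlaender, Optimal estimates for the $\ell^p$-Lipschitz constants of deep random ReLU neural networks, arXiv:2506.19695.

\bibitem{Led} M.~Ledoux, \emph{The Concentration of Measure Phenomenon}, AMS, 2001.

\bibitem{MeS} M.~M\'ezard, J.~Sakellariou, Exact mean-field inference in asymmetric kinetic Ising systems, \emph{J. Stat. Mech.} (2011), L07001.

\bibitem{MS} O.~Moynot, M.~Samuelides, Large deviations and mean-field theory for asymmetric random recurrent neural networks, \emph{Probab. Theory Related Fields} 123 (2002).

\bibitem{Eq} On the number of equilibria of random recurrent neural networks, preprint, arXiv:2612.43803.

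\bibitem{Per} Y.~Peres, A combinatorial application of the maximal ergodic theorem, \emph{Bull. London Math. Soc.} 20 (1988).

\bibitem{Poole} B.~Poole, S.~Lahiri, M.~Raghu, J.~Sohl-Dickstein, S.~Ganguli, Exponential expressivity in deep neural networks through transient chaos, \emph{NeurIPS}, 2016.

\bibitem{RBU} A.~Radhakrishnan, M.~Belkin, C.~Uhler, Overparameterized neural networks implement associative memory, \emph{Proc. Natl. Acad. Sci. USA} 117 (2020).

\bibitem{SCS} H.~Sompolinsky, A.~Crisanti, H.-J.~Sommers, Chaos in random neural networks, \emph{Phys. Rev. Lett.} 61 (1988).

\bibitem{WT} G.~Wainrib, J.~Touboul, Topological and dynamical complexity of random neural networks, \emph{Phys. Rev. Lett.} 110 (2013).

\bibitem{Yang} G.~Yang, Tensor programs I: Wide feedforward or recurrent neural networks of any architecture are Gaussian processes, \emph{NeurIPS}, 2019.

\end{thebibliography}

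\end{document}
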